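\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Optimal Sequence Reconstruction of Reed-Solomon Codes at Every Decoding Radius}}
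\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's \emph{sequence reconstruction problem}, a codeword of length $n$ must be recovered from $N$ distinct reads, each with at most $t$ substitutions, where $N$ exceeds the largest intersection of two radius-$t$ balls around codewords. For Reed-Solomon codes of rate $R$, Singhvi, Con, Kiah and Yaakobi gave a decoder whose time is linear in the input size, up to an additive polynomial term, for a relative radius between the Johnson radius and $1-R$. We remove the restriction on the radius. For every Reed-Solomon code of minimum distance $d$ and every $t$ with $d/2\le t<n$, we give a deterministic decoder that uses $\cO(nN)$ field and word operations, with an absolute implied constant. For $t\le(1-11/\sqrt q)n$, the method applies to any $q$-ary code, at the additional cost of at most $nd$ calls to an errors-and-erasures decoder.
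\end{abstract}

\section{Introduction}

Levenshtein \cite{L01} asked how many distinct noisy copies of a codeword, called \emph{reads}, are needed to determine it in the worst case. The answer is one more than the largest number of reads that two codewords can have in common. With this many reads, a codeword is determined even when every single read is too noisy to be decoded. The model is now studied mainly in connection with DNA storage, where each strand is sequenced many times.

That the reads determine the codeword does not mean that it can be found quickly. Decoders for substitutions appear in \cite{L01,YB19,AY21,JLL23,SCKY24}, and a decoder for deletions in \cite{PGK22}. Other work considers reconstruction of a list \cite{JLL22}, conditions on the distances between binary reads that allow fewer of them to be used \cite{WYZ26}, and Reed-Solomon codes read through random channels \cite{SKY26}. This paper concerns adversarial substitutions and Levenshtein's original number of reads.

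Let $\Sigma=\{0,\ldots,q-1\}$ and $[n]=\{1,\ldots,n\}$. For two words of equal length, $d_H(\bfx,\bfy)$ is their Hamming distance and $\agr(\bfx,\bfy)$ is the number of positions where they agree. Let $B_t(\bfx)\subseteq\Sigma^n$ be the ball of radius $t$ around $\bfx$. The size of $B_t(\bfx)\cap B_t(\bfx')$ depends on the centers only through $w=d_H(\bfx,\bfx')$. We denote it by $N_{n,q}(t,w)$, or by $I_w$ for short. Levenshtein computed it explicitly, and it does not increase with $w$ (see \cite{L01}, or Lemma~\ref{lem:diff} below). Thus, if $\cC\subseteq\Sigma^n$ has minimum distance $d$, and
\begin{equation}\label{eq:setting}
\bfc\in\cC,\quad Y\subseteq B_t(\bfc),\quad |Y|=N\ge N_{n,q}(t,d)+1,
\end{equation}
then $\bfc$ is the only codeword whose ball contains $Y$. The task is to compute $\bfc$ from $Y$. If $t<d/2$, this is ordinary unique decoding of one read, and if $t\ge n$, no set $Y$ satisfies \eqref{eq:setting}. We therefore assume throughout that
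\[
d/2\le t<n,\qquad\text{and we put}\qquad a\triangleq n-t .
\]

The input has $nN$ symbols, and as in \cite{SCKY24} we call a decoder \emph{optimal} if it runs in time $\cO(nN)$. Time is measured on a random-access machine. A field operation has unit cost, and so does an operation on a word of $\cO(\log(nNq))$ bits, the length needed to hold a symbol or an input address. All implied constants in our results are absolute.

\subsection{Earlier Reconstruction Decoders}

\subsubsection{Majority with a threshold}
When $d=1$, a vote in each position recovers $\bfc$ \cite{L01}. For larger $d$, Abu-Sini and Yaakobi \cite{AY21} erase the positions where the vote is close, fill them in all possible ways, and decode each result. Their binary decoder was extended to all $q$ in \cite{JLL23}. Its running time, as reported in \cite{SCKY24}, is $\cO(q^{\min\{n,t(e+2)\}}nN)$, where $e=\floor{(d-1)/2}$. This is optimal when $q$ and $t$ are constants.

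\subsubsection{Soft decoding of two reads}
The closest work to ours is that of Singhvi, Con, Kiah and Yaakobi \cite{SCKY24}. They select two reads that are far apart and pass them to the Koetter-Vardy algorithm \cite{KV03}. For a Reed-Solomon code of rate $R$, and with $\ell=t-e$, their main theorem gives time $\cO(nN+n^3\varepsilon^{-6})$ provided that
\begin{equation}\label{eq:old}
\frac tn\le 1-\sqrt{R\left(1-\frac{\ell}{2n}+\varepsilon\right)} .
\end{equation}
Their second theorem replaces $\ell/(2n)$ by $\ell/n$, in time $\cO(nN^2+n^3\varepsilon^{-6})$. Asymptotically, both radii lie between the Johnson radius $1-\sqrt R$ and $1-R$.

\subsubsection{List decoding of one read}
One can list decode a single read and test each candidate against $Y$. The Guruswami-Sudan algorithm \cite{GS99} allows this up to the Johnson radius. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} and Jeronimo \cite{J26} recently reached radius $1-R-\varepsilon$ over prime fields, in polynomial time for fixed $\varepsilon$ and $q=n^{\cO(1)}$. The list size guaranteed in \cite{J26} is a polynomial in $n$ whose degree depends on $\varepsilon$, and testing the candidates one by one multiplies $nN$ by the list size. Over binary extension fields, lists can be superpolynomial \cite{Z26}. At any fixed relative radius above $1-R$, they are exponential in the worst case for every code of rate $R$.

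\subsection{Our Results}

\begin{definition}[\cite{RS60}]
Fix distinct $\alpha_1,\ldots,\alpha_n\in\F_q$ and $1\le k\le n$. The $[n,k]_q$ \emph{Reed-Solomon (RS) code} consists of the words $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\F_q[X]$ of degree less than $k$.
\end{definition}

Such a code has $q\ge n$ and $d=n-k+1$. We identify $\F_q$ with $\Sigma$. We regard a parity-check matrix as part of the description of the code; it can be computed once, in time $\cO(n^2)$. Our main result is an optimal decoder for the whole range of $t$.

\begin{theorem}\label{thm:main}
Let $\cC$ be any $[n,k]_q$ RS code, let $d=n-k+1$, and let $t$ be any integer with $d/2\le t<n$. There is a deterministic algorithm that, for all $\bfc$ and $Y$ satisfying \eqref{eq:setting}, computes $\bfc$ from $Y$ in time $\cO(nN)$.
\end{theorem}

For all but the last $\cO(\sqrt n)$ values of $t$, the algorithm uses the code only through a classical decoder.

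\begin{definition}\label{def:dec}
An \emph{errors-and-erasures decoder} for a code $\cC$ of minimum distance $d$ receives $\bfu\in\Sigma^n$ and $J\subseteq[n]$. Its output $\Dec(\bfu,J)$ is the unique $\bfx\in\cC$ with
\[
2\,|\{j\notin J: x_j\ne u_j\}|+|J|<d
\]
if there is one, and a failure symbol otherwise. We write $T\ge n$ for a bound on its running time.
\end{definition}

For RS codes, syndrome decoding gives $T=\cO(nd)$ \cite[Ch.~6]{R06}.\footnote{The usual presentation assumes nonzero evaluation points. This can be arranged by translating all of them, in a quadratic extension if necessary.}

\begin{theorem}\label{thm:general}
Let $\cC\subseteq\Sigma^n$ be any code of minimum distance $d$ with an errors-and-erasures decoder, and let
\begin{equation}\label{eq:range}
\frac d2\le t\le\left(1-\frac{11}{\sqrt q}\right)n .
\end{equation}
There is a deterministic algorithm that, for all $\bfc$ and $Y$ satisfying \eqref{eq:setting}, computes $\bfc$ from $Y$ in time $\cO(nN+ndT)$.
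\end{theorem}

When $N=N_{n,q}(t,d)+1$, even a randomized decoder must inspect a constant fraction of the reads (Proposition~\ref{prop:lower}). With slightly more reads, a small sample is enough.

\begin{theorem}\label{thm:sample}
Let $0<\varepsilon\le1$, $0<\gamma<1$ and $q\ge3$. Let $\cC\subseteq\Sigma^n$ be any code of minimum distance $d$ with an errors-and-erasures decoder, and let
\[
\frac d2\le t\le\left(1-\frac{32}{\varepsilon(q-2)}\right)n .
\]
Suppose that \eqref{eq:setting} holds and that $N\ge(1+\varepsilon)N_{n,q}(t,d)$. Then $\bfc$ can be computed, with probability at least $1-\gamma$, from
\[
K=\ceil{200\,d^2\varepsilon^{-2}\ln(2n/\gamma)}
\]
independent uniform samples from $Y$, in time $\cO(nK\log K+dT)$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Limiting relative radius $t/n$ for RS codes of rate $R$}
\label{tab:compare}
\begin{tabular}{lccc}
\hline
Decoder & $R=1/4$ & $R=1/2$ & $R=3/4$\\
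\hline
One read \cite{GS99} & 0.500 & 0.293 & 0.134\\
\cite{SCKY24}, linear in $N$ & 0.518 & 0.302 & 0.136\\
\cite{SCKY24}, quadratic in $N$ & 0.544 & 0.317 & 0.141\\
One read, prime $q$ \cite{BCPZZ26,J26} & 0.750 & 0.500 & 0.250\\
Theorem~\ref{thm:main} & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Theorem~\ref{thm:main} uses the same number of reads as \cite{SCKY24}. It removes both condition \eqref{eq:old} and the term $n^3\varepsilon^{-6}$, and it allows $t$ to exceed the minimum distance. Table~\ref{tab:compare} compares the radii. We have not optimized constants, and the one we obtain outside the range \eqref{eq:range} is very large.
\end{remark}

\begin{remark}
For RS codes, Theorem~\ref{thm:sample} applies whenever $d/2\le t\le n-64/\varepsilon$. Its running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$, although $N$ is at least exponential in $d$ (Claim~\ref{clm:size}). The set $Y$ is still chosen by an adversary; only the decoder is random.
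\end{remark}

The proof of Theorem~\ref{thm:general} has three steps. We first count how often each symbol occurs in each position, and show that in these counts $\bfc$ beats every word at distance $d+1$ by more than twice what it can lose to a word at distance $d$. This lets us find a short list containing $\bfc$. Finally, we show that the codewords with this property form a sunflower, so that a read can be tested against all of them together in time $\cO(n)$. For the radii that remain in Theorem~\ref{thm:main}, the set $Y$ is so large that, after hashing a few positions, we can afford a table of distances to the farthest read.

\subsection{Soft Decoding \`a la Forney}

We use the multiplicity matrix of \cite{KV03,SCKY24}. In place of interpolation, we apply to it Forney's generalized minimum distance decoding \cite{F66}.

\begin{definition}
The \emph{multiplicity matrix} $M$ of a multiset $Y'$ of words has entries $m_{\sigma,j}=|\{\bfy\in Y':y_j=\sigma\}|$ for $\sigma\in\Sigma$ and $j\in[n]$. The \emph{score} of $\bfx\in\Sigma^n$ is
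\[
\cS_M(\bfx)=\sum_{j\in[n]}m_{x_j,j}=\sum_{\bfy\in Y'}\agr(\bfx,\bfy).
\]
\end{definition}

\begin{definition}
The \emph{margin} of $\bfx$ at position $j$ is
\[
\mu_j(\bfx)=m_{x_j,j}-\max_{\sigma\ne x_j}m_{\sigma,j}.
\]
For $w\in[n]$, let $\Gamma_w(\bfx)$ be the sum of the $w$ smallest margins of $\bfx$. Equivalently,
\begin{equation}\label{eq:gamma}
\Gamma_w(\bfx)=\min_{\bfx':\,d_H(\bfx,\bfx')=w}\bigl(\cS_M(\bfx)-\cS_M(\bfx')\bigr).
\end{equation}
\end{definition}

Let $\bfz$ be a \emph{plurality word}, so that $z_j$ maximizes $m_{\sigma,j}$ over $\sigma$. The \emph{reliability} of position $j$ is $r_j=\mu_j(\bfz)\ge0$. From the definitions,
\begin{equation}\label{eq:margin}
\begin{aligned}
\mu_j(\bfx)&=r_j &&\text{if }x_j=z_j,\\
\mu_j(\bfx)&\le-r_j&&\text{if }x_j\ne z_j,
\end{aligned}
\end{equation}
and consequently
\begin{equation}\label{eq:pair}
\mu_j(\bfx)+\mu_j(\bfx')\le0\qquad\text{if }x_j\ne x'_j .
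\end{equation}
Order the positions by nondecreasing reliability, and let $J_s$ be the set of the first $s$ of them. We write $(x)_+=\max\{x,0\}$.

The next lemma is Forney's averaging argument, with a hypothesis of the kind used by Taipale and Pursley \cite{TP91}. We include the proof because we need it for $w=d+1$ as well as for $w=d$.

\begin{lemma}\label{lem:gmd}
If $\Gamma_w(\bfx)>0$, then there is an $s\ge0$ with
\[
2\,|\{j\notin J_s:x_j\ne z_j\}|+s<w .
\]
\end{lemma}
\begin{proof}
Let $H$ be the $w$-th smallest margin of $\bfx$. It is a positive integer. For each $\theta\in\{0,\ldots,H-1\}$, the set $\{j:r_j\le\theta\}$ equals $J_s$ for some $s$. Charge $1$ to each position in this set, and $2$ to each position outside it with $x_j\ne z_j$.

Now sum over $\theta$. A position with $x_j=z_j$ is charged $(H-r_j)_+$ in total, and any other position is charged $H+\min\{r_j,H\}$. By \eqref{eq:margin}, the charge is at most $(H-\mu_j(\bfx))_+$ in both cases. The total is therefore at most
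\[
\sum_{j}(H-\mu_j(\bfx))_+=wH-\Gamma_w(\bfx)<wH,
\]
so some $\theta$ has charge less than $w$.
\end{proof}

\section{Bounding the Margins of the Transmitted Codeword}\label{sec:margins}

In this section, \eqref{eq:setting} holds and $M$ is the multiplicity matrix of all of $Y$. For a word $\bfx$ at distance $w$ from $\bfc$, define the \emph{excess}
\[
E_w=\sum_{\bfy\in B_t(\bfc)}\bigl(\agr(\bfx,\bfy)-\agr(\bfc,\bfy)-1\bigr)_+ .
\]
Like $I_w$, it depends on $\bfc$ and $\bfx$ only through $w$.

\begin{lemma}\label{lem:score}
For every $w\in[n]$, we have $\Gamma_w(\bfc)\ge N-I_w-E_w$.
\end{lemma}
\begin{proof}
Fix $\bfx$ at distance $w$ from $\bfc$. Put $s(\bfy)=\agr(\bfx,\bfy)-\agr(\bfc,\bfy)$, and let $A_s$ be the number of $\bfy\in B_t(\bfc)$ with $s(\bfy)=s$. For $s\ge0$, these words also lie in $B_t(\bfx)$. Exchanging the symbols $c_j$ and $x_j$ in every position $j$ permutes $B_t(\bfc)\cap B_t(\bfx)$ and negates $s(\bfy)$. Hence $I_w=A_0+2\sum_{s\ge1}A_s$. Also, $E_w=\sum_{s\ge1}(s-1)A_s$. Since $-s\ge1-(s+1)_+$ and the reads are distinct,
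\begin{align*}
\cS_M(\bfc)-\cS_M(\bfx)&=-\sum_{\bfy\in Y}s(\bfy)\\
&\ge N-\sum_{s\ge0}(s+1)A_s=N-I_w-E_w .
\end{align*}
Now apply \eqref{eq:gamma}.
\end{proof}

We will compare the excess with the gap $I_d-I_{d+1}$. Given two words of length $n'$ at distance $w$, let $P_{n',w}(g,h)$ be the number of words that have exactly $g$ agreements with the first and exactly $h$ with the second.

\begin{lemma}\label{lem:diff}
For $0\le w<n$,
\[
I_w-I_{w+1}=P_{n-1,w}(a-1,a-1).
\]
\end{lemma}
\begin{proof}
Take two centers of length $n-1$ at distance $w$, and append to them either equal or different symbols. Consider a word of length $n-1$ with $g$ and $h$ agreements, and count its extensions that have at least $a$ agreements with both extended centers. The count is $q$ if $\min\{g,h\}\ge a$, is $0$ if $\min\{g,h\}<a-1$, and is $1$ if $\min\{g,h\}=a-1<\max\{g,h\}$, whichever symbols were appended. If $g=h=a-1$, it is $1$ for equal symbols and $0$ for different ones.
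\end{proof}

The proof of the following counting lemma is in the Appendix.

\begin{lemma}\label{lem:decay}
Let $q\ge3$, and suppose that
\[
\lambda\triangleq 2\sqrt{\frac{n}{a(q-2)}}\le1 .
\]
Let $0\le w\le n'\le n$ and $P=P_{n',w}$. Then
\begin{enumerate}
\item[(i)] $P(g,h)\le\lambda\,P(g,h-1)$ whenever $h>g$ and $h\ge a$;
\item[(ii)] $P(g,g)\le\lambda^2P(g-1,g-1)$ whenever $g\ge a$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:stable}
Let $d<n$ and $\delta\triangleq(I_d-I_{d+1})/3\ge0$. A word $\bfx$ is \emph{stable} if
\[
\Gamma_d(\bfx)\ge-\delta\qquad\text{and}\qquad\Gamma_{d+1}(\bfx)>2\delta .
\]
\end{definition}

\begin{proposition}\label{prop:stable}
If $d<n$ and \eqref{eq:range} holds, then $\bfc$ is stable.
\end{proposition}
\begin{proof}
It suffices to show that $E_d\le\delta$ and $E_{d+1}\le\delta$. Indeed, $N>I_d=I_{d+1}+3\delta$, so Lemma~\ref{lem:score} then gives both inequalities.

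By \eqref{eq:range}, $n\ge a\ge11n/\sqrt q$. Hence $q\ge121$, and
\begin{align*}
\lambda^2&\le\frac{4\sqrt q}{11(q-2)}\le\frac4{119}<\frac1{25},\\
q\lambda^4&\le\frac{16}{121}\left(\frac{121}{119}\right)^2<\frac17 .
\end{align*}
Let $P=P_{n-1,d}$. Lemmas~\ref{lem:diff} and~\ref{lem:decay} give
\begin{equation}\label{eq:geo}
P(a-1+i,\,a-1+i+s)\le3\delta\,\lambda^{2i+s}\quad(i,s\ge0).
\end{equation}

Let $\bfx$ be at distance $w\in\{d,d+1\}$ from $\bfc$. Delete a position $j$ such that the shortened words are at distance $d$; there is one because $d<n$. Consider a word of length $n-1$ that has $a-1+i$ agreements with the shortened $\bfc$ and $a-1+i+s$ with the shortened $\bfx$. Its $q$ extensions contribute nothing to $E_w$ unless $i\ge0$ and $s\ge1$, so assume both.
\begin{itemize}
\item If $i=0$, only the extension by $c_j$ lies in $B_t(\bfc)$, and it contributes at most $s-1$.
\item If $i\ge1$, the extension by $x_j$ contributes at most $s$, and each other extension at most $s-1$.
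\end{itemize}
By \eqref{eq:geo}, we get $E_w\le3\delta\Phi$, where
\begin{align*}
\Phi&=\sum_{s\ge1}(s-1)\lambda^s+\sum_{i\ge1}\sum_{s\ge1}\bigl(q(s-1)+1\bigr)\lambda^{2i+s}\\
&=\frac{\lambda^2}{(1-\lambda)^2}+\frac{q\lambda^4}{(1-\lambda^2)(1-\lambda)^2}+\frac{\lambda^3}{(1-\lambda^2)(1-\lambda)}\\
&\le\frac1{16}+\frac14+\frac1{96}<\frac13 .\qedhere
\end{align*}
\end{proof}

\section{Reconstructing with an Errors-and-Erasures Decoder}

Stability need not single out $\bfc$, and an optimal decoder can afford to test only a constant number of candidates separately. In Section~\ref{sec:sunflower} we show how to test all stable candidates at once. In Section~\ref{sec:decoder} we prove Theorem~\ref{thm:general}.

\subsection{Connecting Stability with the Shape of the List}\label{sec:sunflower}

\begin{definition}
Let $J\subseteq[n]$. A set $\cL\subseteq\Sigma^n$ is a \emph{$(\bfz,J)$-sunflower} if its members have pairwise distinct symbols at each $j\in J$, and at most one member differs from $\bfz$ at each $j\notin J$.
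\end{definition}

The next lemma is reminiscent of Deza's theorem that large equidistant set systems are sunflowers \cite{D74}, but it needs no assumption on the number of codewords.

\begin{lemma}\label{lem:sunflower}
Let $d<n$ and $J=\{j:r_j\le\delta\}$. The stable codewords form a $(\bfz,J)$-sunflower.
\end{lemma}
\begin{proof}
Let $\bfx\ne\bfx'$ be stable codewords, and let $D$ be the set of positions where they differ. If $|D|\ge d+1$, summing \eqref{eq:pair} over $d+1$ positions of $D$ gives $\Gamma_{d+1}(\bfx)+\Gamma_{d+1}(\bfx')\le0$, contrary to stability. So $|D|=d$. The two sums $\sum_{j\in D}\mu_j(\bfx)$ and $\sum_{j\in D}\mu_j(\bfx')$ are each at least $-\delta$, and their total is at most $0$. Hence each is at most $\delta$.

Suppose that $x_j=x'_j$. The margins of $\bfx$ on $D\cup\{j\}$ add up to more than $2\delta$, so $\mu_j(\bfx)>\delta$. By \eqref{eq:margin}, we have $x_j=x'_j=z_j$ and $j\notin J$. This proves the first property of a sunflower.

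Suppose next that both $x_j$ and $x'_j$ differ from $z_j$. By the previous paragraph, $j\in D$. Then \eqref{eq:margin} and \eqref{eq:pair} give
\[
-2\delta\le\sum_{i\in D}\bigl(\mu_i(\bfx)+\mu_i(\bfx')\bigr)\le-2r_j,
\]
so $j\in J$. This proves the second property.
\end{proof}

\begin{lemma}\label{lem:test}
Given $\bfz$, $J$ and a $(\bfz,J)$-sunflower $\cL$, the set $\{\bfx\in\cL:Y\subseteq B_t(\bfx)\}$ can be computed in time $\cO(n(N+q+|\cL|))$.
\end{lemma}
\begin{proof}
For each $j\in J$ and $\sigma\in\Sigma$, record the member with $x_j=\sigma$, if any. For each $j\notin J$, record the member with $x_j\ne z_j$, if any. This takes time $\cO(n(q+|\cL|))$. Keep the members that have not yet been rejected in a doubly linked list.

For a read $\bfy$, put $\kappa=|\{j\notin J:y_j=z_j\}|$. For every $\bfx\in\cL$,
\[
\agr(\bfx,\bfy)=\kappa+\sum_{j\in J}\mathbf 1_{x_j=y_j}
+\sum_{\substack{j\notin J\\x_j\ne z_j}}\bigl(\mathbf 1_{x_j=y_j}-\mathbf 1_{z_j=y_j}\bigr).
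\]
Each position contributes to these sums for at most one member, which we can look up. So in time $\cO(n)$ we mark at most $n$ members and compute their agreements with $\bfy$. Every unmarked member has exactly $\kappa$ agreements.

Reject the marked members with fewer than $a$ agreements. If $\kappa<a$, also traverse the linked list and reject all its unmarked members. Then clear the marks. The cost for this read is $\cO(n)$, plus a constant for each member removed from the list. Each member is removed at most once.
\end{proof}

\subsection{The Decoder for a General Code}\label{sec:decoder}

We first record how large $N$ is, and deal with the smallest radius.

\begin{claim}\label{clm:size}
If $2t=d$, then $N>\binom dt\ge d$. If $2t>d$, then $N>(q-2)2^{d-1}/d$.
\end{claim}
\begin{proof}
Take two centers at distance $d$, and count words that agree with them on their common positions. If $2t=d$, copy $t$ of the other positions from each center. If $2t>d$, put one of the $q-2$ remaining symbols in the first position where the centers differ, and split the other $d-1$ positions between them as evenly as possible. Each of these words is within distance $1+\floor{d/2}\le t$ of both centers, and there are at least $(q-2)\binom{d-1}{\floor{(d-1)/2}}\ge(q-2)2^{d-1}/d$ of them.
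\end{proof}

\begin{claim}\label{clm:half}
If $2t=d$, then $\bfc$ can be found in time $\cO(nN+T)$.
\end{claim}
\begin{proof}
Take two reads $\bfy,\bfy'$ and a position $j$ with $y_j\ne y'_j$. One of them has an error at $j$, and $2(t-1)+1<d$. So $\bfc$ is $\Dec(\bfy,\{j\})$ or $\Dec(\bfy',\{j\})$. Test both against $Y$.
\end{proof}

For larger $t$, the candidates come from Algorithm~\ref{alg:list}. Calls to $\Dec$ that fail are ignored.

\begin{algorithm}[t]
\caption{Candidate list constructor}\label{alg:list}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The reads $Y$, the word $\bfz$, the sets $J_0,\ldots,J_d$}
\Output{A list $\cL$ of at most $nd$ codewords}
Start with an empty list $\cL$\;
For $0\le s\le d-2$ and $j\notin J_s$, add $\Dec(\bfz,J_s\cup\{j\})$ to $\cL$\;
Find $\bfy^*\in Y$ that differs from $\bfz$ in the largest number of positions outside $J_d$\;
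Let $\bfu$ equal $\bfy^*$ on $J_d$ and $\bfz$ elsewhere\;
For $j\in J_d$, add $\Dec(\bfu,J_d\setminus\{j\})$ to $\cL$\;
\end{algorithm}

\begin{lemma}\label{lem:list}
If $d=n$, or if $d<n$ and $\Gamma_{d+1}(\bfc)>0$, then the list built by Algorithm~\ref{alg:list} contains $\bfc$.
\end{lemma}
\begin{proof}
Suppose first that $c_j\ne z_j$ for some $j\notin J_d$. Then $d<n$. By Lemma~\ref{lem:gmd}, there is an $s$ with $2\nu+s\le d$, where $\nu$ is the number of positions outside $J_s$ in which $\bfc$ and $\bfz$ differ. As $J_s\subseteq J_d$, the position $j$ is one of these. Thus $\nu\ge1$ and $s\le d-2$. Since $2(\nu-1)+(s+1)<d$, we have $\Dec(\bfz,J_s\cup\{j\})=\bfc$.

Suppose now that $\bfc$ equals $\bfz$ outside $J_d$. Let $\bfx$ be a word that differs from $\bfc$ exactly on $J_d$. Since $N>I_d$, some read lies outside $B_t(\bfx)$. That read differs from $\bfz$ in at least $t-d+1$ positions outside $J_d$, and hence so does $\bfy^*$. As $\bfy^*\in B_t(\bfc)$, it has at most $d-1$ errors in $J_d$. So $y^*_j=c_j$ for some $j\in J_d$, and $\Dec(\bfu,J_d\setminus\{j\})=\bfc$.
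\end{proof}

\begin{algorithm}[t]
\caption{Reconstruction in the range \eqref{eq:range}, $2t>d$}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The reads $Y$}
\Output{The transmitted codeword}
Compute the multiplicity matrix of $Y$, and from it $\bfz$, the reliabilities, and $J_0,\ldots,J_d$\;
Build $\cL$ with Algorithm~\ref{alg:list} and remove repetitions\;
If $d<n$, remove the members that are not stable and set $J=\{j:r_j\le\delta\}$; otherwise set $J=[n]$\;
Using Lemma~\ref{lem:test}, return the $\bfx\in\cL$ with $Y\subseteq B_t(\bfx)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Claim~\ref{clm:half}, we may assume that $2t>d$. We run Algorithm~\ref{alg:main}. By Proposition~\ref{prop:stable} and Lemma~\ref{lem:list}, the list contains $\bfc$ after Step~3. It is then a $(\bfz,J)$-sunflower. This follows from Lemma~\ref{lem:sunflower} if $d<n$, and if $d=n$ it holds because distinct codewords differ everywhere. No codeword other than $\bfc$ has all of $Y$ in its ball, so Step~4 returns $\bfc$.

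For the running time, Claim~\ref{clm:size} gives $q=\cO(N)$ and $d=\cO(N)$. So Step~1 takes time $\cO(nN)$. Algorithm~\ref{alg:list} takes time $\cO(nN+ndT)$, and radix sort removes repetitions in time $\cO(n(nd+q))$. By Lemma~\ref{lem:diff} and formula \eqref{eq:P} in the Appendix, $3\delta$ is a sum of at most $d$ nonzero terms. Each is less than $N$ and can be computed in time $\cO(n)$. With linear-time selection \cite{BFPRT73}, each stability test takes time $\cO(n)$. Step~4 takes time $\cO(n(N+nd))$. Since $T\ge n$, the total is $\cO(nN+ndT)$.
\end{proof}

\section{Reconstructing RS Codes at the Largest Radii}

In this section, $\cC$ is an $[n,k]_q$ RS code and $1\le a<11n/\sqrt q$. Then $q<121n^2$, and since $q\ge n$, also $a<11\sqrt n$. Put $n_0=7\cdot132^6$. If $n<n_0$, the size of $\cC$ is bounded by an absolute constant, and testing every codeword takes time $\cO(nN)$. So assume that $q\ge n\ge n_0$, and put
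\[
v\triangleq6a<66\sqrt n\le n .
\]
A word that agrees with one center on the first $a$ positions, and with another on the next $a$, lies in both balls. Therefore
\begin{equation}\label{eq:dense}
N>I_d\ge q^{n-2a}.
\end{equation}

\subsection{Testing a Word without Revisiting the Reads}

A table of $\max_{\bfy\in Y}d_H(\bfx,\bfy)$ for all $\bfx\in\Sigma^n$ has $q^n$ entries, which by \eqref{eq:dense} is too many by a factor of at most $q^{2a}$. We recover this factor by shrinking the alphabet in $v$ positions. The two tools are standard: a linear hash family \cite{CW79}, and a distance transform computed one coordinate at a time (see, e.g., \cite{FH12}).

By Bertrand's postulate, there is a prime $p$ with $66\sqrt q<p\le132\sqrt q$. Trial division finds one in time $\cO(q)=\cO(N)$. Note that $p>v$ and $p^2>q$. Write each $\sigma\in\Sigma$ as $\sigma_0+p\sigma_1$ with $0\le\sigma_0,\sigma_1<p$. For $0\le i\le v$, let
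\[
\varphi_i:\Sigma^n\to\Lambda\triangleq\mathbb Z_p^{\,v}\times\Sigma^{n-v}
\]
replace each of the first $v$ symbols $\sigma$ by $\sigma_0+i\sigma_1\bmod p$, and keep the other symbols. For $\bfu\in\Lambda$, define
\[
F_i(\bfu)=\max_{\bfy\in Y}d_H(\bfu,\varphi_i(\bfy)).
\]

\begin{lemma}\label{lem:table}
The tables $F_0,\ldots,F_v$ can be computed in time $\cO(nN)$. Given them, one can decide in time $\cO(n)$ whether a word $\bfx$ satisfies $Y\subseteq B_t(\bfx)$.
\end{lemma}
\begin{proof}
The maps $\varphi_i$ do not increase distances. Two different symbols have the same image for at most one $i$, since a nonzero polynomial of degree at most one has at most one root modulo $p$. There are $v$ hashed positions and $v+1$ maps, so for each pair $\bfx,\bfy$ some $\varphi_i$ preserves their distance. Hence
\[
\max_{\bfy\in Y}d_H(\bfx,\bfy)=\max_{0\le i\le v}F_i(\varphi_i(\bfx)).
\]
The $v+1$ images of a word share their last $n-v$ symbols. Their table addresses can therefore all be computed in time $\cO(n+v^2)=\cO(n)$. This proves the second statement.

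Since $6a+1\le7^a$ and $q\ge n_0$, the total size of the tables is
\begin{equation}\label{eq:tables}
(v+1)|\Lambda|\le7^a\,132^{6a}q^{n-3a}\le q^{n-2a}<N .
\end{equation}
For each $i$, start with the table $G_0$ that is $0$ on $\varphi_i(Y)$ and $-\infty$ elsewhere. One pass over $Y$ fills all $v+1$ of these tables in time $\cO(nN)$. For $j=1,\ldots,n$, put
\[
G_j(\bfu)=\max_{\bfu'}\bigl(G_{j-1}(\bfu')+\mathbf 1_{u'_j\ne u_j}\bigr),
\]
where $\bfu'$ ranges over the line of points that equal $\bfu$ outside position $j$. By induction, $G_j(\bfu)$ is the largest distance from $\bfu$ to a point of $\varphi_i(Y)$ that agrees with $\bfu$ after position $j$, or $-\infty$ if there is none. Thus $G_n=F_i$. Once the two largest entries of $G_{j-1}$ on a line are known, each entry of $G_j$ on that line takes constant time. So each $F_i$ takes time $\cO(n|\Lambda|)$, and \eqref{eq:tables} completes the proof.
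\end{proof}

\subsection{Enumerating the Candidates}

\begin{lemma}\label{lem:enum}
A list of at most $6N$ codewords that contains $\bfc$ can be generated in time $\cO(nN)$.
\end{lemma}
\begin{proof}
Given a point and a basis of an affine subspace of $\F_q^n$, a depth-first search over the coefficients lists its elements in amortized time $\cO(n)$ each. If $k\le n-2a$, we list all of $\cC$, which has fewer than $N$ elements by \eqref{eq:dense}.

Otherwise, $k>n-2a\ge4a$. Fix a read $\bfy$. For each set of $a$ positions, list the $q^{k-a}$ codewords that agree with $\bfy$ on this set. The codeword $\bfc$ is listed, as $\agr(\bfc,\bfy)\ge a$. Gaussian elimination costs $\cO(n^3)$ per set, which is $\cO(nq^{k-a})$ because $k-a\ge2$.

It remains to bound the length of the list. We have $\binom ia\le2\binom{i-1}a$ for $i\ge2a$. Since $2^d\le2q^{n-k}$,
\[
\binom na q^{k-a}\le2^d\binom{k-1}aq^{k-a}\le2\binom{k-1}aq^{n-a}.
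\]
Two centers at distance $d$ have $k-1$ common positions. Counting the words that agree with them in exactly $a$ of these positions gives
\[
N>\binom{k-1}a(q-1)^{k-1-a}q^d\ge\frac13\binom{k-1}aq^{n-a},
\]
where we used $k\le q$ and $(1-1/q)^{q-1}\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:range} holds, so that $q\ge121$, and recall that $T=\cO(nd)$. If $2t=d$, Claims~\ref{clm:size} and~\ref{clm:half} give time $\cO(nN)$. If $2t>d$, Theorem~\ref{thm:general} gives time $\cO(nN+n^2d^2)$. This is $\cO(nN)$, because $nd^2\le qd^2=\cO(N)$ by Claim~\ref{clm:size}.

If \eqref{eq:range} fails, we are in the setting of this section, and may assume that $n\ge n_0$. Build the tables of Lemma~\ref{lem:table}, and use them to test each codeword listed by Lemma~\ref{lem:enum}. This takes time $\cO(nN)$, and $\bfc$ is the only codeword that passes.
\end{proof}

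\section{Reconstructing from a Sample of the Reads}

We use the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant \cite{M90}. It states that the empirical distribution function of $K$ independent samples of a real random variable is everywhere within $\xi$ of the true one, except with probability at most $2\exp(-2K\xi^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The assumption on $t$ gives $\lambda^2\le\varepsilon/8$, so $\lambda<1/2$. Apply Lemma~\ref{lem:decay}(i) to $P=P_{n,d}$:
\begin{align*}
E_d&=\sum_{g\ge a}\sum_{s\ge1}(s-1)P(g,g+s)\\
&\le\frac{\lambda^2}{(1-\lambda)^2}\sum_{g\ge a}P(g,g)\le\frac\varepsilon2I_d .
\end{align*}
For the multiplicity matrix of $Y$, Lemma~\ref{lem:score} now gives
\[
\Gamma_d(\bfc)\ge N-\frac{1+\varepsilon/2}{1+\varepsilon}N\ge\frac{\varepsilon N}4 .
\]

Use primes for the quantities defined by the multiplicity matrix of the sample, and put $\xi=\varepsilon/(20d)$. Apply the inequality above to each of the $n$ positions. With probability at least $1-\gamma$, we have $|m'_{\sigma,j}/K-m_{\sigma,j}/N|\le2\xi$ for all $\sigma$ and $j$. In this event each normalized margin changes by at most $4\xi$, so
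\[
\Gamma'_d(\bfc)/K\ge\varepsilon/4-4d\xi>0 .
\]
By Lemma~\ref{lem:gmd}, $\bfc=\Dec(\bfz',J'_s)$ for some $0\le s<d$. By \eqref{eq:pair}, every other codeword $\bfx$ has $\Gamma'_d(\bfx)\le-\Gamma'_d(\bfc)<0$. So we make these $d$ calls and return a result with positive $\Gamma'_d$. We store only the nonzero entries of the matrix, obtained by sorting the sampled symbols in each position. As $d\le K$, the time is $\cO(nK\log K+dT)$.
\end{proof}

Some surplus of reads is necessary for such a result.

\begin{proposition}\label{prop:lower}
Let $\cC$ have minimum distance $d$, let $d/2\le t<n$, and let $N=N_{n,q}(t,d)+1$. A randomized decoder that succeeds with probability at least $2/3$ on every input satisfying \eqref{eq:setting} inspects at least $N/3$ reads in the worst case.
\end{proposition}
\begin{proof}
Let $\bfc_0,\bfc_1$ be codewords at distance $d$. Change $t+1$ positions of $\bfc_1$, as many of them as possible to the symbols of $\bfc_0$. The result $\bfy_0$ is at distance $|d-t-1|\le t$ from $\bfc_0$, so $\bfy_0\in B_t(\bfc_0)\setminus B_t(\bfc_1)$. Define $\bfy_1$ symmetrically. Choose $b\in\{0,1\}$ uniformly, and present $(B_t(\bfc_0)\cap B_t(\bfc_1))\cup\{\bfy_b\}$ in a uniformly random order. A decoder that inspects at most $Q$ reads meets $\bfy_b$ with probability at most $Q/N$, and otherwise its view is independent of $b$. So it succeeds with probability at most $1/2+Q/(2N)$.
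\end{proof}

\begin{thebibliography}{99}

\bibitem{L01} V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{YB19} E.~Yaakobi and J.~Bruck, ``On the uncertainty of information retrieval in associative memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2155--2165, 2019.

\bibitem{AY21} M.~Abu-Sini and E.~Yaakobi, ``On Levenshtein's reconstruction problem under insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, pp.~7132--7158, 2021.

\bibitem{JLL23} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``Levenshtein's reconstruction problem with different error patterns,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp.~1300--1305.

\bibitem{SCKY24} S.~Singhvi, R.~Con, H.~M. Kiah, and E.~Yaakobi, ``An optimal sequence reconstruction algorithm for Reed-Solomon codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp.~2832--2837; arXiv:2403.07754.

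\bibitem{PGK22} V.~L.~P. Pham, K.~Goyal, and H.~M. Kiah, ``Sequence reconstruction problem for deletion channels: A complete asymptotic solution,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, pp.~992--997.

\bibitem{JLL22} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``The Levenshtein's sequence reconstruction problem and the length of the list,'' arXiv:2211.08812, 2022.

\bibitem{WYZ26} C.~Wang, E.~Yaakobi, and Y.~Zhang, ``Sequence reconstruction for substitution channel: New sufficient conditions and algorithms,'' arXiv:2606.05454, 2026.

\bibitem{SKY26} S.~Singhvi, H.~M. Kiah, and E.~Yaakobi, ``Reconstructing Reed-Solomon codes from multiple noisy channel outputs,'' arXiv:2601.09947, 2026.

\bibitem{KV03} R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, pp.~2809--2825, 2003.

\bibitem{GS99} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp.~1757--1767, 1999.

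\bibitem{BCPZZ26} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed-Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{J26} F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes,'' arXiv:2609.05870, 2026.

\bibitem{Z26} M.~Zhu, ``Superpolynomial lists for Reed-Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

\bibitem{RS60} I.~S. Reed and G.~Solomon, ``Polynomial codes over certain finite fields,'' \emph{J. Soc. Ind. Appl. Math.}, vol.~8, no.~2, pp.~300--304, 1960.

\bibitem{R06} R.~M. Roth, \emph{Introduction to Coding Theory}. Cambridge University Press, 2006.

\bibitem{F66} G.~D. Forney, Jr., ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~125--131, 1966.

\bibitem{TP91} D.~J. Taipale and M.~B. Pursley, ``An improvement to generalized-minimum-distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, pp.~167--172, 1991.

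\bibitem{D74} M.~Deza, ``Solution d'un probl\`eme de Erd\H{o}s-Lov\'asz,'' \emph{J. Combin. Theory Ser. B}, vol.~16, pp.~166--167, 1974.

\bibitem{BFPRT73} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan, ``Time bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, no.~4, pp.~448--461, 1973.

\bibitem{CW79} J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2, pp.~143--154, 1979.

\bibitem{FH12} P.~F. Felzenszwalb and D.~P. Huttenlocher, ``Distance transforms of sampled functions,'' \emph{Theory of Computing}, vol.~8, pp.~415--428, 2012.

\bibitem{M90} P.~Massart, ``The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, no.~3, pp.~1269--1283, 1990.

\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Put $m=n'-w$ and $\eta=n/(a(q-2))$, so that $\lambda=2\sqrt\eta$ and $\eta\le1/4$. The number of words that agree with both centers in $i$ positions, with only the first in $b$ positions, and with only the second in $b'$ positions is
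\[
W(i,b,b')=\binom mi(q-1)^{m-i}\,\frac{w!}{b!\,b'!\,f!}\,(q-2)^f,
\]
where $f=w-b-b'$. We set $W=0$ unless $0\le i\le m$ and $b,b',f\ge0$. Then
\begin{equation}\label{eq:P}
P(g,h)=\sum_iW(i,g-i,h-i).
\end{equation}

(i) Let $U_i=W(i,g-i,h-i)$ and $V_i=W(i,g-i,h-1-i)$. We show that
\begin{equation}\label{eq:term}
U_i\le\sqrt\eta\,(V_i+V_{i-1})
\end{equation}
for every $i$. Summing over $i$ then proves (i).

Assume that $U_i\ne0$, and put $b=g-i$, $b'=h-i$ and $f=w-b-b'$. Then $b'\ge b+1\ge1$ and $f+1\le n$. Since $V_i=W(i,b,b'-1)$,
\begin{equation}\label{eq:ratio1}
\frac{U_i}{V_i}=\frac{f+1}{b'(q-2)} .
\end{equation}
This ratio is at most $2\eta$ if $b'\ge a/2$, and at most $1/(q-2)\le\eta$ if $f=0$. As $2\eta\le\sqrt\eta$, inequality \eqref{eq:term} holds in both cases.

Otherwise, $f\ge1$ and $i=h-b'>a/2$. Then $V_{i-1}=W(i-1,b+1,b')$ is nonzero, and
\begin{equation}\label{eq:ratio2}
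\frac{U_i}{V_{i-1}}=\frac{m-i+1}{i(q-1)}\cdot\frac{(b+1)(q-2)}{f}.
\end{equation}
Multiplying \eqref{eq:ratio1} by \eqref{eq:ratio2} gives
\[
\frac{U_i^2}{V_iV_{i-1}}=\frac{f+1}f\cdot\frac{b+1}{b'}\cdot\frac{m-i+1}{i(q-1)}\le2\cdot1\cdot2\eta .
\]
So $U_i\le2\sqrt{\eta V_iV_{i-1}}$, and \eqref{eq:term} follows from the inequality of arithmetic and geometric means.

(ii) Now let $U_i=W(i,g-i,g-i)$ and $V_i=W(i,g-1-i,g-1-i)$. Assume that $U_i\ne0$, and put $b=g-i$ and $f=w-2b$. If $i\ge a/2$, then
\[
U_i=\frac{m-i+1}{i(q-1)}\,V_{i-1}\le2\eta V_{i-1}.
\]
Otherwise $b>a/2$, so $f+2\le n$ and
\[
U_i=\frac{(f+1)(f+2)}{b^2(q-2)^2}\,V_i\le4\eta^2V_i\le\eta V_i .
\]
Summing over $i$ gives $P(g,g)\le3\eta P(g-1,g-1)$, and $3\eta\le\lambda^2$.
\end{proof}

\end{document}
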